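\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Exploitation between Reactive Learners in Iterated Prisoner's Dilemma: A Short Proof of the Linear Stability Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players who face the same game and learn by the same rule can settle on unequal payoffs. Fujimoto and Kaneko found this effect in their learning dynamics for reactive strategies in the iterated prisoner's dilemma. They concluded that exploitative fixed points which are linearly stable, apart from two neutral directions, exist exactly when $T-R-P+S>0$. The decisive step rested on plots of eigenvalues for particular payoffs. Here, we give a short, self-contained proof for all payoffs $T>R>P>S$ and all positive constant learning speeds. The two players' incentives to cooperate evolve by a $2\times2$ matrix. At the relevant fixed points its trace is a negative multiple of $T-R-P+S$, which gives necessity. At one explicit fixed point its determinant is a product of positive factors, which gives sufficiency. The same matrix shows that, when $T-R-P+S>0$, an open set of initial strategies converges to exploitation.
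\end{abstract}

\section{Introduction}
An unequal relationship can last even when both parties have the same abilities and both keep adjusting their behavior in their own interest. The iterated prisoner's dilemma is a small setting in which to ask why. Exploitation there means that one player cooperates less often than the other and earns more.

Press and Dyson \cite{PD} showed that a player who commits to a suitable strategy can exploit an opponent who adapts. Fujimoto and Kaneko \cite{FK} let both players adapt. Their players use reactive strategies, which depend only on the opponent's last action, and revise them by reinforcement learning. Their main result is a dichotomy. If the game is submodular, meaning $T-R-P+S>0$, there is a two-dimensional family of stable exploitative fixed points. Otherwise, only mutual defection and mutual cooperation are stable. They derive the fixed points analytically and treat the boundary case by case. The stability of the exploitative points, however, is read from the eigenvalues of the four-dimensional system, plotted for $(T,P,S)=(5,1,0)$ and six values of $R$.

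Reactive strategies have also been studied in other settings. Their stationary payoffs and their evolution in a single population go back to Nowak \cite{N} and to Nowak and Sigmund \cite{NS}, and the sign of $T-R-P+S$ already plays a role in \cite{N}. Baklanov \cite{B} characterized their Nash equilibria. Fujimoto and Kaneko later extended their model to memory-one strategies \cite{FK2}, referring back to \cite{FK} for the analysis of the reactive case. Wolfe and Plotkin \cite{WP} study populations of gradient learners in the donation game, where $T-R-P+S=0$. We know of no earlier proof of the dichotomy for general payoffs.

In this study, we prove the dichotomy without computing the four-dimensional Jacobian at any exploitative point. We follow the two incentives to cooperate in place of the four strategy variables, so that only one trace and one determinant are needed. The model, the parametrization of its fixed points, and the particular point at which we evaluate the determinant all come from \cite{FK}. What we add is the factorized $2\times2$ matrix and its evaluation. Every formula that we use is derived below.

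\section{Model}
In each round, players 1 and 2 cooperate (C) or defect (D). Player 1 receives $R,S,T,P$ for the outcomes CC, CD, DC, DD, with his or her own action written first. The game is symmetric, and $T>R>P>S$. The customary condition $2R>T+S$ will not be needed. We write $\bar s:=1-s$.

Subtracting $S$ from all payoffs and dividing by $T-S$ only changes the unit of time in the dynamics below. In all calculations we therefore take $T=1$ and $S=0$, so that $0<P<R<1$. We put
\begin{equation}
\kappa:=T-R-P+S=1-R-P,\qquad c(s):=P+\kappa s=\bar sP+s\bar R .
\end{equation}
Then $|\kappa|<1$, and both $c(s)$ and $\bar c(s):=1-c(s)$ are positive on $[0,1]$.

Player 1 cooperates with probability $x_C$ after the opponent's C, and with probability $x_D$ after the opponent's D. Player 2 uses $y_C$ and $y_D$ likewise. Let
\[
z:=(x_C,x_D,y_C,y_D),\qquad a:=x_C-x_D,\qquad b:=y_C-y_D,\qquad \Delta:=1-ab .
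\]
The phase space $\Omega$ is the cube $[0,1]^4$ without the vertices $(1,0,1,0)$ and $(0,1,0,1)$, where $\Delta=0$ and the model is undefined. We derive the equations in the open cube, and they extend smoothly to $\Omega$.

\subsection{Repeated game with given strategies}
Each player reacts only to the other. Hence, if the two actions are independent in one round, they are independent in the next. The stationary distribution, which is unique because all transitions have positive probability, is therefore the product distribution whose cooperation probabilities $x,y$ solve
\begin{equation}\label{eq:xy}
x=yx_C+\bar yx_D=x_D+ay,\qquad y=xy_C+\bar xy_D=y_D+bx .
\end{equation}
This linear system has determinant $\Delta>0$. The payoffs of players 1 and 2 are $u(x,y)=Rxy+\bar xy+P\bar x\bar y$ and $v(x,y)=u(y,x)$, so
\begin{equation}\label{eq:u}
\partial_xu=-c(y),\qquad \partial_yu=\bar c(x),\qquad u-v=y-x .
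\end{equation}
A state is called \emph{exploitative} if $x\ne y$, or equivalently $u\ne v$.

\subsection{Learning dynamics}
The incentive of player 1 is the total expected gain, over the present and all later rounds, from playing C rather than D once in the stationary game. To compute it, shift the cooperation probabilities in one round to $(x+\delta,y)$. In the following rounds they are $(x,y+b\delta)$, $(x+ab\delta,y)$, and so on. Since $u$ is affine in each argument, the total change of payoff is $\delta(\partial_xu+b\,\partial_yu)/\Delta$. The actions C and D correspond to $\delta=\bar x$ and $\delta=-x$. The incentives of the two players are thus $g/\Delta$ and $h/\Delta$, where
\begin{equation}\label{eq:gh}
g:=b\,\bar c(x)-c(y),\qquad h:=a\,\bar c(y)-c(x).
\end{equation}

In the learning rule of \cite{FK}, the rate of change of a component $z_i$ is the product of $z_i\bar z_i$, the frequency with which that component is used, and its owner's incentive. With constant learning speeds $\sigma_i>0$, this is
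\begin{equation}\label{eq:dyn}
\begin{gathered}
\dot z=(w_1g,\ w_2g,\ w_3h,\ w_4h),\\
(w_1,w_2,w_3,w_4):=\frac1\Delta\bigl(\sigma_1x_C\bar x_C\,y,\ \ \sigma_2x_D\bar x_D\,\bar y,\ \ \sigma_3y_C\bar y_C\,x,\ \ \sigma_4y_D\bar y_D\,\bar x\bigr).
\end{gathered}
\end{equation}
The main model of \cite{FK} has all $\sigma_i=1$, and its Supporting Information allows unequal speeds.

\subsection{Interpretation of the submodular condition}
While player 2's strategy is fixed, player 1 can move $(x,y)$ only along a line of slope $b$. Along this line the payoff is
\begin{equation}\label{eq:par}
u(x+s,\,y+bs)=u(x,y)+gs-\kappa bs^2 .
\end{equation}
If $g=0$, then $b>0$ by Eq.~\eqref{eq:gh}. Player 1 then sits at a maximum when $\kappa>0$ and at a minimum when $\kappa<0$. This curvature will reappear as a diagonal entry of the $2\times2$ matrix. The determinant will account for the fact that both players move at once.

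\section{Analysis of learning equilibria}
We call $z\in\Omega$ \emph{pure DD} if $x=y=0$, \emph{pure CC} if $x=y=1$, and \emph{intermediate} if $0<x,y<1$ and $g=h=0$. All such points turn out to be fixed points with at least two zero eigenvalues. Accordingly, a fixed point is called \emph{stable} if two eigenvalues of its Jacobian have negative real part and the other two vanish. This is the criterion applied to the intermediate points in \cite{FK}. A fixed point is \emph{unstable} if some eigenvalue has positive real part.

\begin{theorem}
Let $T>R>P>S$, and consider Eq.~\eqref{eq:dyn} on $\Omega$ with any positive constant speeds.
\begin{enumerate}
\item[(i)] Every fixed point other than the pure DD, pure CC, and intermediate points is unstable. A pure DD or pure CC point has no eigenvalue with positive real part exactly when, respectively,
\[
x_C,y_C\le\frac{P-S}{T-P}\qquad\text{or}\qquad x_D,y_D\le1-\frac{T-R}{R-S}.
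\]
It is stable exactly when its two inequalities are strict.
\item[(ii)] If $T-R-P+S\le0$, no intermediate point is stable, so every stable fixed point is pure DD or pure CC. If $T-R-P+S<0$, every intermediate point is unstable.
\item[(iii)] If $T-R-P+S>0$, the open cube contains a two-dimensional family of stable intermediate points, parametrized by a nonempty open set of pairs $(x,y)$ with $x<y$. On this family $u>v>P$ and $u>R$.
\end{enumerate}
\end{theorem}

Exchanging the players in (iii) gives a family on which player 2 is the exploiter. We now prove the theorem.

\subsection{Stability of each kind of fixed point}
\paragraph{(1) Pure DD, pure CC, and the rest of the boundary.}
We use the usual sign test for replicator equations (see, e.g., \cite{HS}). Each component of Eq.~\eqref{eq:dyn} has the form $\dot z_i=z_i\bar z_i\,r_i(z)$, where $r_1,\dots,r_4$ are positive multiples of $yg,\ \bar yg,\ xh,\ \bar xh$. If $z_i\in\{0,1\}$, row $i$ of the Jacobian vanishes off the diagonal, so its diagonal entry $(1-2z_i)r_i$ is an eigenvalue. At a fixed point that is not unstable, we therefore have
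\begin{equation}\label{eq:sign}
r_i<0\ \Rightarrow\ z_i=0,\qquad r_i>0\ \Rightarrow\ z_i=1 .
\end{equation}
By Eq.~\eqref{eq:xy}, $g<0$ then forces $x=0$, and $g>0$ forces $x=1$. The same holds for $h$ and $y$. In particular, $a\le0$ gives $h<0$ and hence $y=0$.

If $x=0<y$, then $x_C=0$, so $a\le0$ and $y=0$, a contradiction. By symmetry, $x=0$ if and only if $y=0$. If $x=1>y$, then $x_D=1$, so again $a\le0$ and $y=0$, which gives the contradiction $x=0$. By symmetry, $x=1$ if and only if $y=1$. In the remaining case $0<x,y<1$, and so $g=h=0$. Thus Eq.~\eqref{eq:sign} leaves only the three listed kinds of point.

The pure DD points form the plane $x_D=y_D=0$, on which all $w_i$ vanish. The eigenvalues there are $0,0,r_2,r_4$, and the last two have the signs of $\bar Py_C-P$ and $\bar Px_C-P$. The pure CC points form the plane $x_C=y_C=1$, on which all $w_i$ also vanish. The eigenvalues there are $0,0,-r_1,-r_3$, and the last two have the signs of $\bar R-R\bar y_D$ and $\bar R-R\bar x_D$. This proves (i).

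\paragraph{(2) Intermediate points: the trace.}
By Eqs.~\eqref{eq:xy} and \eqref{eq:gh}, an intermediate point is determined by $(x,y)$:
\begin{equation}\label{eq:fp}
a=\frac{c(x)}{\bar c(y)},\qquad b=\frac{c(y)}{\bar c(x)},\qquad z=(x+a\bar y,\ x-ay,\ y+b\bar x,\ y-bx).
\end{equation}
Conversely, any $(x,y)\in(0,1)^2$ for which this $z$ lies in $\Omega$ gives an intermediate point. Each of $a=1$ and $b=1$ is equivalent to $c(x)+c(y)=1$, and would give $\Delta=0$. Hence $0<a,b<1$, and each player has a component strictly between $0$ and $1$. We may therefore define
\[
m:=yw_1+\bar yw_2>0,\quad n:=xw_3+\bar xw_4>0,\quad
\mu:=\bar c(y)\frac{w_1-w_2}{m},\quad \nu:=\bar c(x)\frac{w_3-w_4}{n}.
\]

Write Eq.~\eqref{eq:dyn} as $\dot z=WG$, where $G:=(g,h)^{\mathrm T}$ and $W$ is the $4\times2$ matrix with columns $(w_1,w_2,0,0)^{\mathrm T}$ and $(0,0,w_3,w_4)^{\mathrm T}$. Let $G'$ be the $2\times4$ derivative of $G$. Then
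\begin{equation}\label{eq:G}
\dot G=KG,\qquad K:=G'W .
\end{equation}
Where $G=0$, the Jacobian of the dynamics is $WG'$. Since $\det(\lambda I_4-WG')=\lambda^2\det(\lambda I_2-G'W)$, its eigenvalues are $0,0$ and those of $K$. An intermediate point is thus stable exactly when $\tr K<0<\det K$.

To find $K$, take a displacement $dz=W(\xi,\eta)^{\mathrm T}$. Differentiating Eq.~\eqref{eq:xy} gives
\[
dx-a\,dy=m\xi,\qquad dy-b\,dx=n\eta .
\]
Since $da=(w_1-w_2)\xi$ and $db=(w_3-w_4)\eta$, differentiating Eq.~\eqref{eq:gh} gives
\[
dg=\nu(dy-b\,dx)-\kappa(dy+b\,dx),\qquad dh=\mu(dx-a\,dy)-\kappa(dx+a\,dy).
\]
The matrix $K$ is the composite map $(\xi,\eta)\mapsto(dx,dy)\mapsto(dg,dh)$, that is,
\[
K=-\frac1\Delta
\begin{pmatrix}b(\kappa+\nu)&\kappa-\nu\\ \kappa-\mu&a(\kappa+\mu)\end{pmatrix}
\begin{pmatrix}m&an\\ bm&n\end{pmatrix}.
\]
On the diagonal of the product, $\mu$ and $\nu$ cancel. We obtain
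\begin{equation}\label{eq:td}
\tr K=-\frac{2\kappa(bm+an)}{\Delta},\qquad
\det K=\frac{mn}{\Delta}\bigl\{ab(\kappa+\mu)(\kappa+\nu)-(\kappa-\mu)(\kappa-\nu)\bigr\}.
\end{equation}
The trace has the sign of $-\kappa$, which proves (ii).

\paragraph{(3) Exploitative points: the determinant.}
Let $\kappa>0$. The trace is now negative, so we need only a positive determinant. Define $x_0,y_0$ by $c(x_0)=x_0$ and $\bar c(y_0)=y_0$. Since $P<R$,
\[
0<x_0=\frac{P}{P+R}<\frac12<y_0=\frac{\bar P}{\bar P+\bar R}<1 .
\]
Equation~\eqref{eq:fp} gives $a=x_0/y_0<1$, $b=\bar y_0/\bar x_0<1$, and the intermediate point $z_0=(a,0,1,\bar b)\in\Omega$. This is the point that \cite{FK} singles out as the most exploitative state. Here $w_2=w_3=0$, so
\begin{equation}\label{eq:det0}
\mu=\frac{\bar c(y_0)}{y_0}=1,\qquad \nu=-\frac{\bar c(x_0)}{\bar x_0}=-1,\qquad \det K=mn(1-\kappa^2)>0 .
\end{equation}
Thus $z_0$ is stable, whatever the speeds are.

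Now take $x_0<x<x_0+\varepsilon$ and $y_0-\varepsilon<y<y_0$. Because $|\kappa|<1$, we have $c(x)<x$ and $\bar c(y)>y$. Hence $a<x/y$ and $b<\bar y/\bar x$ in Eq.~\eqref{eq:fp}, which means $x_D>0$ and $y_C<1$. For small $\varepsilon$, continuity shows that these points lie in the open cube and satisfy $x<y$ and $\det K>0$. They form the family in (iii).

For the payoffs, put $g=0$ and $s=-x$ or $s=\bar x$ in Eq.~\eqref{eq:par}:
\begin{equation}\label{eq:pay}
u=P+\bar Py_D+\kappa bx^2=Ry_C+\kappa b\bar x^2 .
\end{equation}
The first expression gives $u>P$ at every intermediate point, and by symmetry $v>P$. The second gives $u>R$ at $z_0$, where $y_C=1$, and hence on the family when $\varepsilon$ is small. Finally, $u-v=y-x>0$. This proves (iii) and completes the proof of the theorem. \qed

\subsection{Properties of the exploitative relationship}
Several further observations of \cite{FK} follow from the same formulas. Throughout this subsection $\kappa>0$.

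First, Eq.~\eqref{eq:td} describes the whole stable region. An intermediate point is stable if and only if
\[
ab(\kappa+\mu)(\kappa+\nu)>(\kappa-\mu)(\kappa-\nu).
\]
Multiplying both speeds of one player by the same factor changes neither $\mu$ nor $\nu$, so it leaves the stable region unchanged.

Second, both players punish defection at every intermediate point, since $a,b>0$. Moreover, Eq.~\eqref{eq:fp} gives
\begin{gather*}
\frac{\partial x_C}{\partial x}=1+\frac{\kappa\bar y}{\bar c(y)}>0,\qquad
x\,\frac{\partial x_D}{\partial x}=x_D+\frac{Py}{\bar c(y)}>0,\\
\frac{\partial x_C}{\partial y}=-\frac{R\,c(x)}{\bar c(y)^2}<0,\qquad
\frac{\partial x_D}{\partial y}=-\frac{\bar P\,c(x)}{\bar c(y)^2}<0,
\end{gather*}
and symmetrically for player 2. When $x$ falls or $y$ rises, both components of player 1's strategy therefore fall, and both components of player 2's rise.

As an example, take $(T,R,P,S)=(5,3,1,0)$. Then $(x_0,y_0)=(1/4,2/3)$ and $z_0=(3/8,0,1,5/9)$. In the original units, Eq.~\eqref{eq:pay} gives $(u,v)=(13/4,7/6)$, in agreement with \cite{FK}.

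\section{Transient dynamics near the learning equilibria}
The theorem concerns eigenvalues. Since two of them vanish, its consequences for trajectories need a separate argument, which the matrix $K$ also supplies.

\begin{proposition}
Under the assumptions of the theorem, the following hold.
\begin{enumerate}
\item[(a)] A trajectory that starts sufficiently close to a stable intermediate point stays close to it and converges to an intermediate point. In particular, if $T-R-P+S>0$, a nonempty open set of initial strategies converges to exploitative fixed points.
\item[(b)] If $T-R-P+S<0$, the initial strategies in the open cube that converge to a point of $\Omega$ other than pure DD or pure CC form a set of Lebesgue measure zero.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $z^*$ be the stable point. Both eigenvalues of $K(z^*)$ have negative real part, so by Lyapunov's lemma there is an inner product on $\mathbb R^2$ in which the form $\langle K(z^*)p,p\rangle$ is negative definite. By continuity, $\langle K(z)p,p\rangle\le-\gamma|p|^2$ on a small ball about $z^*$, for some $\gamma>0$. While the trajectory is in this ball, Eq.~\eqref{eq:G} gives $|G(z(t))|\le e^{-\gamma t}|G(z(0))|$, and $|\dot z|\le L|G|$ for a constant $L$. The path therefore has length at most $L|G(z(0))|/\gamma$, which tends to $0$ as $z(0)\to z^*$. A trajectory starting close enough never leaves the ball, and it converges to a point with $G=0$. For the last claim, take $z^*$ in the family of (iii).

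(b) In the open cube, $\frac{d}{dt}\log(z_i/\bar z_i)=r_i$. A limit in $\Omega$ therefore satisfies Eq.~\eqref{eq:sign}, and is pure DD, pure CC, or intermediate. At an intermediate point the divergence of the vector field is $\tr K>0$. It is thus at least some $\gamma>0$ on a small closed ball about that point in $\mathbb R^4$, where Eq.~\eqref{eq:dyn} is still smooth. Let $A$ be the compact set of points whose forward trajectories stay in this ball. The time-one map sends $A$ into itself, so Liouville's formula gives $\vol A\ge e^{\gamma}\vol A$, and hence $\vol A=0$. The interiors of countably many such balls cover the intermediate points. A trajectory converging to an intermediate point lies in one of the corresponding sets $A$ at some integer time. The flow maps are diffeomorphisms of the open cube, so the initial points of these trajectories form a null set.
\end{proof}

The borderline $\kappa=0$ behaves differently. The point $z_0$ and Eq.~\eqref{eq:det0} remain valid, while the trace vanishes. The two nonzero eigenvalues at $z_0$ are then purely imaginary, so the last sentence of (ii) does require the strict inequality. Neutral oscillations around an exploitative state were found for memory-one strategies in \cite{FK2}.

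\section{Summary and discussion}
We proved the dichotomy of Fujimoto and Kaneko for all payoffs $T>R>P>S$ and all positive constant learning speeds. The proof is short because both components of a player's strategy are driven by a single incentive. Stability at an intermediate point is then decided by a $2\times2$ matrix. Its trace is a weighted sum of the curvatures of the two players' own payoffs, and is negative exactly in the submodular case. Its determinant is $mn(1-\kappa^2)$ at the point where the exploiter never forgives a defection and the exploited player always returns cooperation.

Our results concern fixed points and convergence to them. We do not claim that every trajectory converges, and we neither use nor reprove that $z_0$ maximizes $y-x$. The intricate global basins seen in the simulations of \cite{FK}, which decide who ends up exploiting whom, remain a numerical finding.

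\begin{thebibliography}{9}
\bibitem{PD} W. H. Press and F. J. Dyson, Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, Proc. Natl. Acad. Sci. USA \textbf{109}, 10409 (2012).
\bibitem{FK} Y. Fujimoto and K. Kaneko, Emergence of exploitation as symmetry breaking in iterated prisoner's dilemma, arXiv:1905.06602 (2019).
\bibitem{N} M. Nowak, Stochastic strategies in the prisoner's dilemma, Theor. Popul. Biol. \textbf{38}, 93 (1990).
\bibitem{NS} M. Nowak and K. Sigmund, The evolution of stochastic strategies in the prisoner's dilemma, Acta Appl. Math. \textbf{20}, 247 (1990).
\bibitem{B} A. Baklanov, Reactive strategies: An inch of memory, a mile of equilibria, Games \textbf{12}, 42 (2021).
\bibitem{FK2} Y. Fujimoto and K. Kaneko, Exploitation by asymmetry of information reference in coevolutionary learning in prisoner's dilemma game, J. Phys. Complex. \textbf{2}, 045007 (2021).
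\bibitem{WP} J. P. Wolfe and J. B. Plotkin, Multi-agent learning of reactive strategies in iterated games, arXiv:2610.15054 (2026).
\bibitem{HS} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics} (Cambridge University Press, 1998).
\end{thebibliography}

\end{document}
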